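\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}

\title{From Nonsmooth Minima to Nondegenerate Hessians\\ via a Single Rescaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuation methods for a nonsmooth objective $f$ follow the minimizer of its heat-kernel regularization $P_tf$, and they need the Hessian at that point to be invertible. For objectives that behave like $\sum_i|x_i|^a$ near their minimizer, Jo proved that the minimizers of $P_tf$ are $O(\sqrt t)$ and that the Hessian there is bounded below by a positive multiple of $t^{(a-2)/2}$ as $t\to0^+$. We give a short proof. One application of dominated convergence shows that the rescaled function $t^{-a/2}P_tf(\sqrt t\,\cdot)$ converges locally in $C^2$. The heat equation then forces the limit to have a unique, nondegenerate minimizer. The argument covers every $a>0$. It also gives the sharper conclusions of the revised version of Jo's paper: localization at the scale $o(\sqrt t)$, the exact limit of the rescaled Hessian, and uniqueness and smoothness of the minimizing branch.
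\end{abstract}

\section{Introduction}
Second-order methods cannot be applied directly to an objective $f:\R^n\to[0,\infty)$ with a corner or a cusp at its minimizer. One way around this difficulty is to replace $f$ by the smooth functions
\begin{equation}\label{eq:Pt}
(P_tf)(x):=\int_{\R^n}G_t(x-y)f(y)\,dy,\qquad G_t(y):=(4\pi t)^{-n/2}e^{-\|y\|^2/(4t)},\qquad t>0,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm, and to follow a minimizer $x_t$ of $P_tf$ as $t$ decreases to zero \cite{MF,IWIT}. A differentiable branch of minimizers obeys the continuation equation
\begin{equation}\label{eq:continuation}
\nabla^2(P_tf)(x_t)\,\dot x_t=-(\partial_t\nabla P_tf)(x_t),
\end{equation}
which determines $\dot x_t$ when the Hessian is invertible.

Jo \cite{Jo} established this invertibility for small $t$ when $f$ has a global quadratic lower bound, grows at most polynomially, and agrees to leading order at the origin with $\sum_i|x_i|^a$, where $1\le a\le2$. The proof first estimates $P_tf(0)$, then shows that $x_t\to0$, and then improves this to $x_t=O(\sqrt t)$. Next it bounds the Hessian of the regularized profile in three cases, and finally it estimates the Hessian of a remainder. Three of these steps split an integral into a near part and a Gaussian tail. The revised version \cite{JoRev} allows every $a>0$ and a lower bound of any positive order, and it sharpens the conclusions. It no longer separates cases, but it keeps the tail estimates, the two-stage localization and the remainder lemma, and it adds a step to reach $x_t=o(\sqrt t)$. We know of no other proofs.

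The purpose of this note is to prove the stronger, revised statement by a shorter argument, which rests on two observations.

\medskip\noindent
{\bf 1. The whole objective can be rescaled at once.}
The hypotheses give a global two-sided bound for $f(x)/\|x\|^a$, and this bound survives the substitution $x=\sqrt t\,z$. Its lower half confines the rescaled minimizers to a fixed ball. Its upper half lets us pass to the limit under the integral sign, together with two derivatives (Lemma~\ref{lem:rescaling}). No remainder is introduced, and no Gaussian tail is estimated.

\medskip\noindent
{\bf 2. For the limit, positivity implies nondegeneracy.}
The limit is $\sum_i\psi(\xi_i)$ with $\psi>0$, and the heat equation reduces to $2\psi''+s\psi'=a\psi$. Hence $\psi''=\frac a2\psi>0$ wherever $\psi'=0$ (Lemma~\ref{lem:model}). This one identity locates the minimizer and evaluates the Hessian there, for every $a>0$.

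\medskip
The tools are classical. Rescaling toward a self-similar solution, and the differential equation for its profile, are standard in the theory of the heat equation \cite{GGS}. Brosse and Dalalyan \cite{BD} recently used a rescaling of this kind to expand the log-Hessians of Gaussian-smoothed measures. The passage to the limit of minimizers is the usual compactness argument of variational convergence \cite{DM}. The function $\psi$, the substitution $y=\sqrt t\,z$ in individual integrals, and dominated convergence for the near part of the remainder already appear in \cite{Jo}. The conclusions of Theorems~\ref{thm:localization} and~\ref{thm:main} and Corollary~\ref{cor:branch} are due to Jo. Our contribution is the shorter route to them, which uses no result from \cite{Jo,JoRev}.

\section{Definitions}
For $a>0$, let $\Phi_a(x):=\sum_{i=1}^n|x_i|^a$.

\begin{definition}\label{def:admissible}
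A measurable function $f:\R^n\to[0,\infty)$ is \emph{admissible with exponent $a>0$} if, for some constants $c,p,C,m>0$,
\begin{itemize}
\item[(A1)] $f(x)\ge c\|x\|^p$ for all $x\in\R^n$;
\item[(A2)] $f(0)=0$ and $f(x)/\Phi_a(x)\to1$ as $x\to0$;
\item[(A3)] $f(x)\le C(1+\|x\|^m)$ for all $x\in\R^n$.
\end{itemize}
\end{definition}

\begin{remark}
These are the hypotheses of \cite{JoRev}, where (A2) is written as $|f-\Phi_a|\le\omega(\|x\|)\Phi_a$ near the origin with $\omega(0^+)=0$. The setting of \cite{Jo} is the case $p=2$, $1\le a\le2$.
\end{remark}

\begin{definition}
For $t>0$, the \emph{rescaled objective}, its regularization, and the \emph{limit model} are
$$
f_t(z):=t^{-a/2}f(\sqrt t\,z),\qquad U_t:=P_1f_t,\qquad U_0:=P_1\Phi_a.
$$
\end{definition}

If $g$ is measurable and grows at most polynomially, then $P_tg$ may be differentiated under the integral sign. It is therefore smooth in $(t,x)\in(0,\infty)\times\R^n$ and satisfies $\partial_tP_tg=\Delta P_tg$. Substituting $y=\sqrt t\,z$ in \eqref{eq:Pt} gives
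\begin{equation}\label{eq:scaling}
U_t(\xi)=t^{-a/2}(P_tf)(\sqrt t\,\xi),\qquad
\nabla^2U_t(\xi)=t^{(2-a)/2}\,\nabla^2(P_tf)(\sqrt t\,\xi).
\end{equation}
In particular, $x_t$ minimizes $P_tf$ if and only if $\xi_t:=x_t/\sqrt t$ minimizes $U_t$.

\section{Examples}
The next two examples show what each observation contributes. Neither is needed in the proofs.

\begin{example}
The function $f(x)=x^2+x^3+x^4\ge\frac34x^2$ on $\R$ is admissible with $a=2$. Here $f_t(z)=z^2+\sqrt t\,z^3+tz^4$, so
$$
U_t(\xi)=\xi^2+2+\sqrt t\,(\xi^3+6\xi)+t\,(\xi^4+12\xi^2+12).
$$
The origin is never the minimizer, because $U_t'(0)=6\sqrt t$. On bounded sets, however, $U_t$ is a small perturbation of the parabola $U_0(\xi)=\xi^2+2$. Lemma~\ref{lem:rescaling} shows that $U_t$ is a small perturbation of $U_0$ even when $f$ is merely measurable.
\end{example}

\begin{example}\label{ex:mixed}
On $\R^2$, let $Q(x)=(x_1^2-3x_2^2)^2+x_2^4$. This function is homogeneous of degree four and positive away from the origin, so it satisfies (A1) and (A3). Since $Q-9x_2^4$ is a harmonic polynomial,
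$$
(P_tQ)(x)=Q(x)+108\,t\,x_2^2+108\,t^2 .
$$
The unique minimizer is the origin, where the Hessian $\operatorname{diag}(0,216t)$ is singular for every $t>0$. Thus homogeneity and positivity of the profile do not suffice. Lemma~\ref{lem:model} also uses the fact that $\Phi_a$ is a sum of functions of one variable.
\end{example}

\section{Main results}
In this section, $f$ is admissible with exponent $a>0$.

\subsection{Rescaling and localization of minimizers}

\begin{lemma}\label{lem:rescaling}
The functions $U_t$ have the following properties.
\begin{itemize}
\item[(i)] There is $b>0$ such that $U_t(\xi)\ge\frac b2\|\xi\|^a$ for all $t>0$ and $\xi\in\R^n$.
\item[(ii)] As $t\to0^+$, $U_t\to U_0$ in $C^2$ on every ball.
\end{itemize}
\end{lemma}

\begin{proof}
Put $q(x):=f(x)/\|x\|^a$ for $x\ne0$. By (A2), $q$ lies between two positive constants on some punctured ball $0<\|x\|\le\delta$. By (A1), $q(x)\ge c\|x\|^{p-a}$, so boundedness near the origin forces $p\ge a$. For $\|x\|>\delta$, (A1) and (A3) then give $c\delta^{p-a}\le q(x)\le C\delta^{-a}(1+\|x\|^m)$. Hence there are $b,K>0$ with $b\le q(x)\le K(1+\|x\|^m)$ for all $x\neq0$. Since $f_t(z)=\|z\|^aq(\sqrt t\,z)$,
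\begin{equation}\label{eq:bounds}
b\|z\|^a\le f_t(z)\le K\|z\|^a\bigl(1+t^{m/2}\|z\|^m\bigr)\qquad\text{for all }t>0,\ z\in\R^n.
\end{equation}

(i) The set $\{w:w\cdot\xi\ge0\}$ carries at least half the mass of $G_1$, and $\|\xi+w\|\ge\|\xi\|$ on this set. Thus $U_t(\xi)=\int G_1(w)f_t(\xi+w)\,dw\ge\frac b2\|\xi\|^a$.

(ii) Each derivative of $G_1$ is a polynomial times $G_1$. So for $\|\xi\|\le R$ and $|\alpha|\le2$ we have $|\partial^\alpha G_1(\xi-z)|\le C_Re^{-\|z\|^2/8}$, and therefore
$$
\sup_{\|\xi\|\le R}\bigl|\partial^\alpha(U_t-U_0)(\xi)\bigr|\le C_R\int_{\R^n}e^{-\|z\|^2/8}\,|f_t(z)-\Phi_a(z)|\,dz .
$$
By (A2) and the homogeneity of $\Phi_a$, $f_t\to\Phi_a$ pointwise. The integral tends to zero by dominated convergence, with \eqref{eq:bounds} supplying the majorant for $t\le1$.
\end{proof}

\begin{theorem}\label{thm:localization}
For every $t>0$, $P_tf$ has a global minimizer. Every family $x_t$ of global minimizers satisfies $\|x_t\|=O(\sqrt t)$ as $t\to0^+$.
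\end{theorem}

\begin{proof}
By Lemma~\ref{lem:rescaling}, the continuous function $U_t$ is coercive, so it attains its minimum. Its minimizers $\xi_t=x_t/\sqrt t$ stay bounded as $t\to0^+$, because
$$
\tfrac b2\|\xi_t\|^a\le U_t(\xi_t)\le U_t(0)\to U_0(0).
$$
By \eqref{eq:scaling}, both assertions follow.
\end{proof}

\subsection{Hessian asymptotics along the minimizing branch}

\begin{lemma}\label{lem:model}
The origin is the unique global minimizer of $U_0$, and
$$
\nabla^2U_0(0)=\kappa_aI,\qquad\text{where}\quad \kappa_a:=\frac{a\,2^{a-1}}{\sqrt\pi}\,\Gamma\Bigl(\frac{a+1}2\Bigr)>0.
$$
\end{lemma}

\begin{proof}
We have $U_0(\xi)=\sum_i\psi(\xi_i)$, where $\psi:=P_1(|\cdot|^a)$ is taken in dimension one. The function $\psi$ is smooth, even and positive. By homogeneity, $P_t(|\cdot|^a)(s)=t^{a/2}\psi(s/\sqrt t)$. The heat equation for this function, evaluated at $t=1$, reads
\begin{equation}\label{eq:ode}
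\psi''(s)+\frac s2\,\psi'(s)=\frac a2\,\psi(s)>0 .
\end{equation}
Thus $e^{s^2/4}\psi'(s)$ is strictly increasing. It vanishes at $s=0$ by evenness, so $\psi'(s)$ has the sign of $s$, and $0$ is the unique minimizer of $\psi$. Setting $s=0$ in \eqref{eq:ode} gives $\psi''(0)=\frac a2\psi(0)>0$. This number is $\kappa_a$, since $\psi(0)$ is the Gaussian moment $2^a\Gamma(\frac{a+1}2)/\sqrt\pi$.
\end{proof}

\begin{theorem}\label{thm:main}
For every family $x_t$ of global minimizers of $P_tf$,
$$
\frac{x_t}{\sqrt t}\to0\qquad\text{and}\qquad t^{(2-a)/2}\,\nabla^2(P_tf)(x_t)\to\kappa_aI\qquad\text{as }t\to0^+.
$$
In particular, for each $c_0\in(0,\kappa_a)$ there is $t_0>0$ such that
\begin{equation}\label{eq:main}
\nabla^2(P_tf)(x_t)\succeq c_0\,t^{(a-2)/2}I\qquad\text{for all }0<t<t_0.
\end{equation}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:localization}, $\xi_t=x_t/\sqrt t$ stays bounded as $t\to0^+$. Let $\xi$ be a limit point. Since $U_t(\xi_t)\le U_t(0)$, Lemma~\ref{lem:rescaling}(ii) gives $U_0(\xi)\le U_0(0)$, so $\xi=0$ by Lemma~\ref{lem:model}. Hence $\xi_t\to0$. The same two lemmas now give $\nabla^2U_t(\xi_t)\to\nabla^2U_0(0)=\kappa_aI$, which is the second limit by \eqref{eq:scaling}.
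\end{proof}

For $a=2$ and for $1\le a<2$, the bound \eqref{eq:main} gives the two cases of the main theorem of \cite{Jo}. For general $a>0$, it is the bound of \cite[Theorem~4.2]{JoRev}.

\subsection{Uniqueness of the branch and the continuation equation}
The uniqueness and regularity statements of \cite[Corollary~4.1]{JoRev} need no further estimates.

\begin{corollary}\label{cor:branch}
There is $t_1>0$ such that $P_tf$ has exactly one global minimizer $x_t$ for each $t\in(0,t_1)$. On this interval, $t\mapsto x_t$ is $C^\infty$ and solves \eqref{eq:continuation}, and $\nabla^2(P_tf)(x_t)\succ0$.
\end{corollary}

\begin{proof}
Choose an open ball $B$ centered at the origin on which $\nabla^2U_0\succeq\frac12\kappa_aI$. For small $t$, Lemma~\ref{lem:rescaling}(ii) gives $\nabla^2U_t\succ0$ on $B$, so $U_t$ has at most one critical point in $B$. Also, all global minimizers of $U_t$ lie in $B$ for small $t$, because Theorem~\ref{thm:main} applies to every family of them. Hence, on some interval $(0,t_1)$, the minimizer $x_t$ is unique and nondegenerate, and it is the only critical point of $P_tf$ in $\sqrt t\,B$.

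Fix $t_*\in(0,t_1)$. The implicit function theorem gives a smooth curve $y(t)$, defined near $t_*$, with $\nabla(P_tf)(y(t))=0$ and $y(t_*)=x_{t_*}$. By continuity, $y(t)\in\sqrt t\,B$ for $t$ near $t_*$, so $y(t)=x_t$ there. Thus $x_t$ is smooth in $t$, and the chain rule yields \eqref{eq:continuation}.
\end{proof}

\section{Discussion}
The two lemmas have separate roles. Lemma~\ref{lem:rescaling} contains every estimate involving $f$, and it uses only that the profile is continuous, positively homogeneous of degree $a$, and positive away from the origin. Lemma~\ref{lem:model} does not involve $f$ at all. The exponents in $\sqrt t$ and $t^{(a-2)/2}$ come from the change of variables \eqref{eq:scaling}.

This separation bears on the question of more general profiles raised in \cite{Jo}. For instance, replace $\Phi_a$ by $\sum_i\varphi_i(x_i)$, where $\varphi_i(s)=\alpha_i|s|^a$ for $s\ge0$ and $\varphi_i(s)=\beta_i|s|^a$ for $s<0$, with $\alpha_i,\beta_i>0$. Each $\psi_i:=P_1\varphi_i$ is positive, is coercive by Lemma~\ref{lem:rescaling}(i), and satisfies \eqref{eq:ode}. So $\psi_i$ has exactly one critical point $s_i$, which is its minimizer, and $\psi_i''(s_i)=\frac a2\psi_i(s_i)$. With $(s_1,\dots,s_n)$ in place of the origin, the proof of Theorem~\ref{thm:main} gives
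$$
\frac{x_t}{\sqrt t}\to(s_1,\dots,s_n),\qquad
t^{(2-a)/2}\,\nabla^2(P_tf)(x_t)\to\frac a2\operatorname{diag}\bigl(\psi_1(s_1),\dots,\psi_n(s_n)\bigr)\succ0 .
$$
Profiles with mixed terms, in contrast, need an additional hypothesis, as Example~\ref{ex:mixed} shows. We have not treated profiles whose exponent varies with the coordinate.

\section{Conclusions}
Seen at the scale $\sqrt t$, the regularized objective converges locally in $C^2$ to a fixed function, and the heat equation shows that this function has a unique, nondegenerate minimizer. For every $a>0$, these two facts and a uniform coercivity bound yield Jo's localization and nondegeneracy theorems, the exact Hessian constant, and a unique smooth minimizing branch for small $t$.

\end{document}
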